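\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{Assumption}{Assumption}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathbf{1}}

\begin{document}

\title{Stable Preferences and Type Shares without Instruments:\\
Sharp Numbers of Contexts under Low-Order or Latent-Class Price Endogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{CMM} use a kink in joint choice probabilities to identify stable risk preferences in a population that also contains context-dependent decision makers. They assume that prices are exogenous. We let types, preferences and consideration depend smoothly on all prices. Choices are binary, the stable utility families are known, the price support covers their reservation prices, and consideration sets are products across contexts and are complete with positive probability. Suppose $m$ reservation prices suffice to single out a stable preference ($m=2$ in their model). Then the type shares and the distributions of stable preferences are identified, without instruments, in either of two cases. First, $m+r+1$ contexts suffice if endogeneity and attention involve log-scale interactions among at most $r$ contexts, and the stable families share a benchmark such as risk neutrality. Second, $m+2L-1$ contexts suffice if prices and consideration are independent across contexts given a stable preference and an omitted variable with $L$ values. Neither number can be lowered in general, for any $m\geq2$, $r\geq0$ or $L\geq1$.
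\end{abstract}

\section{Introduction}

\citet{BM} identify the shares of several risk preference types, and the distribution of preferences within each type, from insurance choices in two contexts under limited consideration. (See \citet*{BMT} for the case of one context, and \citet*{BPT} and \citet{EFPC} for evidence on stability across three and six contexts, respectively.) \citet*{CMM} add decision makers whose utility function changes with the context. They observe that only those with stable preferences generate a kink in the joint choice probability. The size of the kink identifies the distribution of a stable type's preferences, as well as its share multiplied by the probability of full consideration.

Both arguments assume that prices are independent of preferences and of consideration. This is a demanding requirement. Insurers set premiums household by household, using characteristics that may well predict risk aversion, and a high premium may itself attract attention. An instrument would have to enter the rating formula while being unrelated to both.

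This paper shows that choices in additional contexts can do the work of an instrument. Smooth confounding changes the slope of a choice probability, but it does not create a kink. The kink therefore still counts the attentive stable decision makers who are indifferent in several contexts at once (Theorem \ref{thm:local}). Such people are found only on a null set of price vectors, so the main problem is to learn about everyone else. Here the key observation is that, where several kink surfaces meet, their slopes reveal the derivative of the log preference density with respect to the preference parameter.

Our results concern binary choices, known stable utility families, consideration sets that are products across contexts, smooth and positive densities, and prices whose support covers the stable reservation prices. With scalar preference parameters, and when two reservation prices single out a stable preference, they read as follows.
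\begin{itemize}
\item[(i)] Suppose the log odds of types and of stable preferences, and the log attention probabilities, are sums of unknown functions of at most $r$ contexts each, and the stable families share a benchmark preference. Then $r+3$ contexts identify all type shares and all distributions of stable preferences (Theorem \ref{thm:order}). The dependence among prices is unrestricted, and every price may be endogenous.
\item[(ii)] Suppose instead that, given a stable preference, prices and consideration are linked across contexts only by an omitted variable with $L$ values. Then $2L+1$ contexts suffice, with no rank or completeness condition (Theorem \ref{thm:class}).
\item[(iii)] Neither number can be reduced in general (Theorem \ref{thm:sharp}).
\end{itemize}
The theorems also cover multidimensional preferences. In both cases the shares are separated from the consideration probabilities, so the fraction of context-dependent decision makers is identified. We do not identify that group's preferences.

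The closest work on endogeneity concerns panel data. \citet{HW} and \citet*{CFN} identify derivative effects for individuals whose regressors coincide in two periods, and the latter show that time stationarity does not identify them elsewhere. Their differencing argument needs stationarity in the whole population, which context-dependent preferences and context-specific attention violate. Removing smooth confounders by a kink is the logic of the regression kink design \citep{CLPW}, although here the kink comes from behavior and not from a policy rule. Other restrictions on the dependence between heterogeneity and regressors include exchangeability \citep{AM}, index sufficiency \citep{BH} and Gaussian copulas \citep{PG}. Excluding high-order interactions to recover an unobserved cell goes back to capture--recapture analysis \citep{F}. Finally, \citet*{AMR} and \citet{HS} identify latent structures from conditionally independent measurements under rank or completeness conditions, and \citet{DMMPT} use joint choices across menus to separate preferences from cognition.

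Section \ref{sec:local} sets up the model and shows what the kinks reveal under any smooth endogeneity. Sections \ref{sec:order} and \ref{sec:class} prove the two global results, and Section \ref{sec:sharp} proves their sharpness. Each theorem is stated after its proof. Section \ref{sec:end} discusses limitations.

\section{Identification under Smooth Endogeneity}\label{sec:local}

\subsection{Model and Main Idea}

The contexts are indexed by $[K]=\{1,\dots,K\}$. In context $k$ the decision maker faces a price $x_k$, and chooses a cheap option ($Y_k=1$, say a high deductible) or an expensive one ($Y_k=0$). The analyst knows the distribution of $(Y,x)$. The price vector has a positive continuous density $p$ on a product of open intervals $\X=\prod_k\X_k$. Subscripts $S$ and $-S$ select the coordinates inside and outside $S\subseteq[K]$.

Each decision maker has a type $\tau\in\{0,1,\dots,T\}$ and a parameter $\theta\in\Theta_\tau$. She brackets narrowly, and prefers the cheap option in context $k$ if and only if $x_k$ is at least her \emph{reservation price} $W_{\tau,k}(\theta)$.
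\begin{itemize}
\item Types $t\geq1$ are \emph{stable}: one utility function from a known family is used in every context. The set $\Theta_t\subseteq\R^{d_t}$ is open and connected, $\mu_t$ denotes Lebesgue measure on it, and $W_t:\Theta_t\to\X$ is known and continuously differentiable. For scalar $\theta$, $W_{t,k}$ is the inverse of the cutoff function in \citet{CMM}.
\item Type $0$ is \emph{context-dependent}. The $\sigma$-finite measure space $(\Theta_0,\mu_0)$ and the measurable map $W_0:\Theta_0\to\R^K$ are unknown.
\end{itemize}

As in Assumption 2 of \citet{CMM}, the consideration set is a product $c=c_1\times\dots\times c_K$, with $c_k\in\{\{0\},\{1\},\{0,1\}\}$. If $c_k=\{0,1\}$ the decision maker is \emph{attentive} in context $k$, and $Y_k=\I\{W_{\tau,k}(\theta)\leq x_k\}$. Otherwise she takes the only option she considers. Let $A_S$ be the event that she is attentive in every context in $S$.

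The density of $(\tau,\theta,c)$ given prices, with respect to $\mu_t$, is
\[
h_t(\theta,c|x)=\pi_t(x)\,f_t(\theta|x)\,\mathcal{O}_t(c|\theta,x),
\]
where the factors are the type probability, the preference density and the consideration probability. All three may depend on every price. The targets are $\pi_0,\dots,\pi_T$ and $f_1,\dots,f_T$. Together with $p$, they determine the shares $\alpha_t=\E[\pi_t(x)]$ and the distribution $F_t$ of $\theta$ in each stable type. An object is \emph{identified} if it is the same in any two models that satisfy the stated assumptions and give the same distribution of observables. The stable families and the integers $m$, $r$ and $L$ below are held fixed in this comparison.

\begin{Assumption}[Smoothness]\label{a:smooth}
(i) Each $h_t(\theta,c|\cdot)$ is $K$ times continuously differentiable. On each compact subset of $\X$, it and these derivatives are bounded by a $\mu_t$-integrable function of $\theta$.
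(ii) Each $\pi_t$ is either identically zero or everywhere positive. In the latter case type $t$ is \emph{present}.
(iii) For each present stable type, $f_t$ is positive and continuously differentiable in $(\theta,x)$, $\mathcal{O}_t$ is continuous, and $\P[A_{[K]}|\tau=t,\theta,x]>0$. \qed
\end{Assumption}

The seller may thus price on noisy signals of preferences, but cannot target reservation prices exactly.

To see why kinks survive endogeneity, take $K=2$, full consideration, and a scalar parameter with increasing cutoffs $V_k=W_{t,k}^{-1}$. Type $t$ contributes $\pi_t(x)F_t(V_1(x_1)\wedge V_2(x_2)|x)$ to the probability of two cheap options, where $F_t(\cdot|x)$ has density $f_t(\cdot|x)$. The derivative in $x_1$ is
\[
\I\{V_1<V_2\}\,\pi_t(x)f_t(V_1|x)V_1'(x_1)\;+\;\frac{\partial}{\partial x_1}\big[\pi_t(x)F_t(v|x)\big]\Big|_{v=V_1\wedge V_2}.
\]
The first term is the causal response to the price, and the second is selection bias. Only the first jumps at $V_1=V_2$.

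To attribute a kink to one type, we must rule out coincidences between types. Fix an integer $m$ with $2\leq m\leq K$.

\begin{Assumption}[Separation]\label{a:sep}
For each $t\geq1$ there is a Borel set $\Theta_t^\circ\subseteq\Theta_t$ of full measure such that, for every $S\subseteq[K]$ with $|S|=m$:
(i) $W_{t,S}$ is one-to-one on $\Theta_t^\circ$;
(ii) for every type $s\geq0$ and every $V\subseteq S$ with $(s,V)\neq(t,S)$, the set
\[
\big\{(\theta,z)\in\Theta_s\times\R^{S\setminus V}:\ (W_{s,V}(\theta),z)\in W_{t,S}(\Theta_t^\circ)\big\}
\]
is null for the product of $\mu_s$ and Lebesgue measure. \qed
\end{Assumption}

In words, any $m$ reservation prices reveal a stable preference. They are almost never matched by another type, or by a vector in which some entries are drawn at random. The assumption then holds for $|S|>m$ as well: apply it to a subset of size $m$, chosen to meet $S\setminus V$ when $V\neq S$. Two cases are worth recording.

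\emph{Scalar parameters.} Suppose each $W_{t,k}$, $t\geq1$, is strictly monotone, and in each coordinate plane the curves of different stable types meet only at null sets of parameters. Suppose also that $\mu_0$ is a probability under which $W_{0,k}$ has no atoms conditional on $W_{0,j}$, for $j\neq k$. The differentiable copula of \citet{CMM} has this property. Each section of a curve has at most one point, so Fubini's theorem gives Assumption \ref{a:sep} with $m=2$.

\emph{Parameters of dimension $d$.} Suppose all $d_t=d$ and all $d\times d$ minors of the Jacobians are nonzero almost everywhere. Suppose $(t,\theta)\mapsto W_{t,S}(\theta)$, $t\geq1$, is one-to-one off a null set when $|S|=d+1$, and the image of $\mu_0$ under $W_0$ is absolutely continuous. Then $m=d+1$ works. Indeed, $W_{t,S}(\Theta_t)$ is Lebesgue null, and $(W_{s,V}(\theta),z)$ has an absolutely continuous image measure when $s=0$ or $V\neq S$. Injectivity handles the remaining case.

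\subsection{Indifference in Several Contexts}

Add a symbol $\star$ to each price interval, to be read as ``attentive, and charged exactly her reservation price.'' Fix a stable type $t$ and $\theta\in\Theta_t$. For $e\in\prod_k(\X_k\cup\{\star\})$, let $S(e)$ be the set of starred coordinates. Let $x(e)$ be the price vector obtained by replacing a star in position $k$ with $W_{t,k}(\theta)$. Define
\[
H_t(\theta,e)=\pi_t(x)\,f_t(\theta|x)\,\P[A_{S(e)}|\tau=t,\theta,x]\qquad\text{at }x=x(e),
\]
with $H_t=0$ for a type that is not present. Our targets are determined by the values of $H_t$ with no stars. We now show that the data reveal its values with at least $m$ stars.

The same argument handles an observed outcome $Z=Z(Y)$, such as an indicator of a claim, with bounded potential outcomes $Z(y')$, $y'\in\{0,1\}^K$. Call $Z$ \emph{regular} if every function $h_s(\theta,c|x)\,\E[Z(y')|\tau=s,\theta,c,x]$ satisfies Assumption \ref{a:smooth}(i). The constant $Z=1$ is regular.

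Fix $S$ with $|S|\geq m$ and $y\in\{0,1\}^S$, and consider the observable function
\[
Q(x)=\E\big[Z\,\I\{Y_S=y\}\,\big|\,x\big].
\]
The choice vector is a function $Y(c,\iota)$ of $c$ and of the indicators $\iota_k=\I\{W_{s,k}(\theta)\leq x_k\}$. Every function of $\iota\in\{0,1\}^K$ is a multilinear polynomial, so we can write
\begin{equation}\label{eq:multi}
\sum_c h_s(\theta,c|x)\,\E\big[Z(Y(c,\iota))\,\big|\,\tau=s,\theta,c,x\big]\,\I\{Y_S(c,\iota)=y\}
=\sum_{U\subseteq[K]}g_{s,U}(\theta,x)\prod_{k\in U}\iota_k
\end{equation}
for all $\iota$. The coefficients $g_{s,U}$ inherit Assumption \ref{a:smooth}(i), and
\[
Q(x)=\sum_{s}\sum_U\int g_{s,U}(\theta,x)\prod_{k\in U}\I\{W_{s,k}(\theta)\leq x_k\}\,d\mu_s(\theta).
\]

Apply $\partial_S=\prod_{k\in S}\partial/\partial x_k$ in the sense of distributions. In Leibniz's rule, let $V\subseteq S\cap U$ be the set of derivatives that fall on indicators, each of which becomes a point mass. By domination and Fubini's theorem, $\partial_SQ$ is a locally finite signed measure. Its value on a relatively compact Borel set $N\subset\X$ is
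\begin{equation}\label{eq:leibniz}
\sum_{s}\sum_U\sum_{V\subseteq S\cap U}\iint\Big[\I_N(x)\,\partial_{S\setminus V}g_{s,U}(\theta,x)\prod_{k\in U\setminus V}\I\{W_{s,k}(\theta)\leq x_k\}\Big]_{x_V=W_{s,V}(\theta)}dx_{-V}\,d\mu_s(\theta).
\end{equation}

Take $N=W_{t,S}(B)\times B'$, where $B\subseteq\Theta_t^\circ$ and $B'\subseteq\X_{-S}$ are Borel and relatively compact in $\Theta_t$ and $\X_{-S}$. (Omit $B'$ if $S=[K]$.) The set $N$ is Borel, since $W_{t,S}$ is continuous and one-to-one on $B$. By Assumption \ref{a:sep}(ii), every term of \eqref{eq:leibniz} with $(s,V)\neq(t,S)$ vanishes. This removes all terms that contain a price derivative of a density. By Assumption \ref{a:sep}(i), the remaining integrals run over $B\times B'$.

The remaining terms are those with $s=t$ and $U\supseteq S$. Their integrands add up to the mixed difference of \eqref{eq:multi} in the variables $\iota_k$, $k\in S$. A consideration set that is inattentive in some $k\in S$ contributes nothing to this difference, because its summand does not depend on $\iota_k$. On $A_S$ we have $Y_S=\iota_S$, so only $\iota_S=y$ contributes. With $n(y)$ the number of zeros in $y$, we obtain
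\begin{equation}\label{eq:kink}
(\partial_SQ)\big(W_{t,S}(B)\times B'\big)=(-1)^{n(y)}\int_B\int_{B'}H_t\big(\theta,(\star_S,x_{-S})\big)\,\bar Z_{t,y}(\theta,x_{-S})\,dx_{-S}\,d\theta,
\end{equation}
where
\[
\bar Z_{t,y}(\theta,x_{-S})=\E\big[Z(y,Y_{-S})\,\big|\,\tau=t,\theta,x,A_S\big]\qquad\text{at }x_S=W_{t,S}(\theta).
\]

The left side of \eqref{eq:kink} is determined by the data. Since $B$ and $B'$ are arbitrary, so is the integrand, almost everywhere. (To compare two models, intersect their sets $\Theta_t^\circ$.) Setting $Z=1$ gives $H_t$ almost everywhere, hence everywhere by continuity. For a present type we may then divide by $H_t>0$. This proves the first result.

\begin{thm}\label{thm:local}
Let Assumptions \ref{a:smooth} and \ref{a:sep} hold. For every stable type $t$, $H_t(\theta,e)$ is identified for all $\theta\in\Theta_t$ and all $e$ with at least $m$ stars. In particular, the set of present stable types is identified. If type $t$ is present and $Z$ is regular, then $\bar Z_{t,y}$ is identified almost everywhere, for all $|S|\geq m$ and $y\in\{0,1\}^S$. \qed
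\end{thm}

When $Z$ records a claim, differences of $\bar Z_{t,y}$ across $y$ are causal effects of coverage. Moral hazard is therefore separated from selection for the attentive stable decision makers who are indifferent in $m$ contexts, even if prices affect claims directly. Also, when $K>m$, independence of $(\tau,\theta,c)$ and $x$ has the testable implication that $H_t$ does not vary with the unstarred prices.

\section{Identification under Low-Order Endogeneity}\label{sec:order}

Say that a function on a product set has \emph{order $r$} if it is a sum of functions that each depend on at most $r$ coordinates. Order $0$ means constant, and order $1$ means additive. The summands are unknown and need not belong to any parametric family.

\begin{Assumption}[Endogeneity of order $r$]\label{a:order}
(i) For any two present types $s,t\geq0$, $\log(\pi_t(x)/\pi_s(x))$ has order $r$.
(ii) For each present stable type and all $\theta,\theta'$, $\log(f_t(\theta|x)/f_t(\theta'|x))$ has order $r$ in $x$.
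(iii) For each present stable type and all $\theta$ and $k$,
\[
\log\P[A_{\{k\}}|A_S,\tau=t,\theta,x],\qquad S\subseteq[K]\setminus\{k\},\quad x_k=W_{t,k}(\theta),
\]
has order $r$ as a function of the $K-1$ pairs $(x_j,\I\{j\in S\})$, $j\neq k$.
(iv) Some $w^\circ\in\X$ lies in the closure of $W_t(\Theta_t)$ for every $t\geq1$. \qed
\end{Assumption}

For $r=0$, parts (i) and (ii) say that types and stable preferences are independent of prices. For $r\geq1$, part (i) is a multinomial logit with nonparametric indices. To illustrate part (ii), suppose that within a type, after unknown monotone transformations of each price,
\[
x=\gamma(\theta)+\varepsilon,\qquad\varepsilon\,|\,\theta\sim\mathsf{N}(0,\Sigma),
\]
with $\gamma$, the nonsingular matrix $\Sigma$ and the density of $\theta$ all unknown. By Bayes' rule, part (ii) holds with $r=1$. If $\Sigma$ also depends on $\theta$, it holds with $r=2$. No price is excluded from the conditional distribution of preferences in either case.

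Part (iii) holds with $r=0$ when attention is independent across contexts and depends in any way on preferences and the own price. Larger $r$ lets it respond to other prices and be correlated across contexts. Part (iv) is automatic with one stable type. With several, risk neutrality is a natural benchmark, and the two families of \citet{BM} meet there. The assumption does not restrict $p$, nor the preferences and consideration of the context-dependent group.

We use a standard interpolation formula, the anchored decomposition \citep{KSWW}. If $g$ has order $r$ and $e^\circ$ is any point of its domain, then
\begin{equation}\label{eq:anchor}
g(e)=\sum_{|U|\leq r}\ \sum_{V\subseteq U}(-1)^{|U\setminus V|}\,g(e_V,e^\circ_{-V}).
\end{equation}
Indeed, inclusion--exclusion gives this identity with the outer sum over all $U$. The inner sum is a mixed difference in the coordinates $U$, which vanishes if $|U|>r$. Thus $g$ is determined by its values at points that differ from $e^\circ$ in at most $r$ coordinates. Conversely, any function satisfying \eqref{eq:anchor} has order $r$, so pointwise limits preserve order $r$.

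Suppose now that $K\geq m+r+1$. In the first two steps we fix a present stable type $t$, and call $k$ a \emph{tie} of $(\theta,x)$ if $x_k=W_{t,k}(\theta)$.

\paragraph{Step 1: removing attention.} Fix $\theta$ and $k$, and let
\[
R_k(e_{-k})=\frac{H_t\big(\theta,(\star,e_{-k})\big)}{H_t\big(\theta,(W_{t,k}(\theta),e_{-k})\big)},
\]
where the displayed entry is in position $k$. The numerator and denominator refer to the same price vector. Hence $R_k$ is the conditional probability in Assumption \ref{a:order}(iii), and $\log R_k$ has order $r$ in $e_{-k}$. By Theorem \ref{thm:local}, $R_k$ is identified whenever $e_{-k}$ has at least $m$ stars, that is, at most $K-1-m$ unstarred coordinates. Since $K-1-m\geq r$, formula \eqref{eq:anchor} anchored at $(\star,\dots,\star)$ identifies $R_k$ everywhere.

Starting from any $e$ with at least $m$ stars, we can now remove the stars one at a time by dividing by the appropriate $R_k$. Therefore
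\begin{equation}\label{eq:ties}
\varphi(\theta,x)=\log\pi_t(x)+\log f_t(\theta|x)\quad\text{is identified wherever there are at least $m$ ties.}
\end{equation}

\paragraph{Step 2: recovering preferences.} Take $(\theta,x)$ whose set of ties $S$ has at least $m+1$ elements. Moving one price leaves at least $m$ ties, so \eqref{eq:ties} identifies $\partial\varphi/\partial x_k$ at this point for every $k$. Moving $\theta$ together with the tied prices preserves the ties, so the function $\theta'\mapsto\varphi(\theta',(W_{t,S}(\theta'),x_{-S}))$ is also identified. By the chain rule,
\begin{equation}\label{eq:score}
\nabla_\theta\log f_t(\theta|x)=\nabla_{\theta'}\Big[\varphi\big(\theta',(W_{t,S}(\theta'),x_{-S})\big)\Big]_{\theta'=\theta}-\sum_{k\in S}\frac{\partial\varphi}{\partial x_k}(\theta,x)\,\nabla W_{t,k}(\theta).
\end{equation}
The left side is thus identified at every $x$ that differs from $W_t(\theta)$ in at most $K-m-1$ coordinates.

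For fixed $\theta$, each component of $\nabla_\theta\log f_t(\theta|x)$ is a pointwise limit of difference quotients. These have order $r$ in $x$ by Assumption \ref{a:order}(ii), and so does the limit. Since $K-m-1\geq r$, formula \eqref{eq:anchor} anchored at $W_t(\theta)$ identifies $\nabla_\theta\log f_t(\theta|x)$ for all $x\in\X$. This holds for every $\theta$. As $\Theta_t$ is open and connected, $f_t(\cdot|x)$ is determined up to a factor that depends only on $x$. The condition $\int f_t(\theta|x)d\theta=1$ fixes that factor.

\paragraph{Step 3: recovering the shares.} By Step 2 and \eqref{eq:ties}, $\pi_t(x)$ is identified whenever $x$ agrees with some $W_t(\theta)$ in at least $m$ coordinates. Let $W_t(\theta_n)\to w^\circ$. By continuity, $\pi_t(x)$ is identified whenever $x$ agrees with $w^\circ$ in at least $m$ coordinates. This set of prices is the same for all stable types, so $\pi_0=1-\sum_{t\geq1}\pi_t$ is identified on it too. In particular, we know whether type $0$ is present. Formula \eqref{eq:anchor} anchored at $w^\circ$ extends the log odds of the present types to all of $\X$. The probabilities sum to one, so they are identified. We have proved the following theorem.

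\begin{thm}\label{thm:order}
Let Assumptions \ref{a:smooth}, \ref{a:sep} and \ref{a:order} hold, and let $K\geq m+r+1$. Then $\pi_0,\dots,\pi_T$ are identified on $\X$, and $f_t$ is identified on $\Theta_t\times\X$ for every present stable type. In particular, all shares $\alpha_t$ and the distributions $F_t$ of the present stable types are identified. \qed
\end{thm}

With $m=2$, four contexts accommodate additive endogeneity and five accommodate all pairwise interactions.

One may prefer the consideration model of \citet{CMM}, in which $c$ is independent of $(\theta,x)$ given the type but arbitrarily correlated across contexts. Then $\P[A_S|\tau=t]/\P[A_{[K]}|\tau=t]$, for $|S|\geq m$, is a ratio of two identified values of $H_t$ at the price vector $W_t(\theta)$. Hence \eqref{eq:ties} holds up to an additive constant, which does not affect \eqref{eq:score}. In that model, part (ii) of Assumption \ref{a:order} is the only part needed to identify $f_t(\theta|x)$ from $m+r+1$ contexts.

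\section{Identification under Latent-Class Endogeneity}\label{sec:class}

An omitted variable, such as a risk class seen only by the insurer, generally produces interactions of every order. We therefore treat it separately.

\begin{Assumption}[$L$ latent classes]\label{a:class}
For each stable type $t$ and each $\theta\in\Theta_t$, there are weights $\lambda_1,\dots,\lambda_L\geq0$ and probability densities $q_{\ell k}(x_k,c_k)$, with $q_{\ell k}(W_{t,k}(\theta),\{0,1\})>0$, such that
\[
p(x)\,h_t(\theta,c|x)=\sum_{\ell=1}^L\lambda_\ell\prod_{k=1}^Kq_{\ell k}(x_k,c_k)\qquad\text{for all }x\text{ and }c.
\]
The weights and densities are unknown and may depend on $(t,\theta)$. \qed
\end{Assumption}

Within a context, price and consideration may depend on each other, on preferences and on the class. The assumption places no factor structure on the context-dependent group.

Fix $(t,\theta)$, and put $q_{\ell k}(x_k)=\sum_{c_k}q_{\ell k}(x_k,c_k)$ and $q_{\ell k}(\star)=q_{\ell k}(W_{t,k}(\theta),\{0,1\})$. Then
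\begin{equation}\label{eq:product}
p(x(e))\,H_t(\theta,e)=\sum_{\ell=1}^L\lambda_\ell\prod_kq_{\ell k}(e_k).
\end{equation}
Let $K\geq m+2L-1$, and take two observationally equivalent models. Since $q_{\ell k}(\star)>0$, the difference between their expressions \eqref{eq:product} can be written as
\[
\Delta(e)=\sum_{j=1}^{2L}\gamma_j\prod_kv_{jk}(e_k),\qquad v_{jk}(\star)=1.
\]
By Theorem \ref{thm:local}, $\Delta(e)=0$ whenever $e$ has at most $2L-1$ unstarred coordinates. We extend this to all $e$ by induction on the number $n$ of unstarred coordinates. Linear dependence arguments of this kind are familiar for mixtures of product distributions; see, for example, \citet{CM}.

Let $v(e)\in\R^{2L}$ have entries $\prod_kv_{jk}(e_k)$, and suppose $n\geq2L$. For $i=0,\dots,2L$, let $e^{(i)}$ keep the first $i$ unstarred coordinates of $e$ and have stars elsewhere. The $2L+1$ vectors $v(e^{(i)})$ are linearly dependent, and $v(e^{(0)})\neq0$. So for some $i\geq1$, $v(e^{(i)})$ is a linear combination of $v(e^{(0)}),\dots,v(e^{(i-1)})$. Multiply this relation, entry by entry, by the factors belonging to the last $n-i$ unstarred coordinates of $e$. This expresses $v(e)$ as a linear combination of vectors $v(e')$, where each $e'$ has fewer than $n$ unstarred coordinates. Since $\Delta$ is linear in $v$, the induction hypothesis gives $\Delta(e)=0$.

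Taking $e$ with no stars shows that the two models have the same $\pi_t(x)f_t(\theta|x)$. Integration over $\theta$ separates the factors, and $\pi_0=1-\sum_{t\geq1}\pi_t$.

\begin{thm}\label{thm:class}
Let Assumptions \ref{a:smooth}, \ref{a:sep} and \ref{a:class} hold, and let $K\geq m+2L-1$. Then the conclusions of Theorem \ref{thm:order} hold. \qed
\end{thm}

The case $m=2$, $L=1$, $K=3$ has a closed form. For $|S|\geq2$, let $\kappa_S(\theta)$ be the integral of $p(x(e))H_t(\theta,e)$ over the unstarred prices, with stars on $S$. It is identified, and it equals $\lambda_1\prod_{k\in S}q_{1k}(\star)$. For a present type, the joint density of $(\tau,\theta)$ at $(t,\theta)$ is therefore
\[
\lambda_1=\frac{\kappa_{\{1,2\}}(\theta)\,\kappa_{\{1,3\}}(\theta)\,\kappa_{\{2,3\}}(\theta)}{\kappa_{\{1,2,3\}}(\theta)^2}.
\]
This is a capture--recapture formula, in which a context captures a decision maker when she is attentive and indifferent there.

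\section{Sharpness of the Number of Contexts}\label{sec:sharp}

With fewer contexts, we construct two different stable populations whose difference in behavior can be absorbed by the context-dependent group.

\subsection{Common Construction}

Let $d=m-1$, $T=1$, $\X=\R^K$ and $\Theta_1=\R^d$, and write $w_k$ for $W_{1,k}$. If $d=1$, let $w_k(\theta)=\theta$ for all $k$. If $d\geq2$, let
\[
w_1(\theta)=\theta_1,\qquad w_k(\theta)=\arctan\Big(\sum_{i=1}^d(k-1)^{i-1}\theta_i\Big),\quad k\geq2.
\]
By the Vandermonde determinant, any $d$ of these functions form a diffeomorphism onto their image.

A context-dependent decision maker is indexed by $(J,\theta,\xi)$, where $J\subseteq[K]$, $|J|\leq d$, $\theta\in\R^d$ and $\xi\in(0,\infty)^K$. Let $\mu_0$ be the product of counting measure for $J$, the standard normal law for $\theta$, and independent unit exponential laws for the $\xi_k$. Her reservation price is $w_k(\theta)$ for $k\in J$, and $w_k(\theta)+\xi_k$ for $k\notin J$. This vector is absolutely continuous, so Assumption \ref{a:sep} holds with $m=d+1$.

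Call a function of $(J,\theta,\xi,c,x)$ \emph{admissible} if it is infinitely differentiable in $x$ and, on each compact set of prices, it and each price derivative are bounded by $Ce^{C|\theta|}$ for some $C$. Sums and products of admissible functions are admissible. So is $\sqrt{1+\eta^2}$ when $\eta$ is. For an unnormalized or signed density, define its \emph{choice masses} by the same linear formula that gives choice probabilities.

Suppose the choice masses of two nonnegative stable densities $h^+$ and $h^-$ differ by those of an admissible signed type-$0$ density $\eta$. Put $D=\sqrt{1+\eta^2}$. The populations $(h^+,D)$ and $(h^-,D+\eta)$ are nonnegative and have the same choice masses. They therefore have the same total mass $M(x)$. Multiply both by a smooth function $\epsilon(x)>0$ with $\epsilon M<1$. Give the remaining mass $1-\epsilon M$, in proportion to $\mu_0$, to type-$0$ decision makers with $c_k=\{0\}$ for all $k$. This produces two observationally equivalent models. For the densities $h^\pm$ used below, both satisfy Assumption \ref{a:smooth}.

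\subsection{Latent Classes}

Let $m\leq K\leq m+2L-2$, and let $p$ be the standard normal density. Choose $0<a_1<\dots<a_{2L}<1$ and put $\beta_i=1/\prod_{j\neq i}(a_i-a_j)$. The signs alternate, so $L$ of these numbers are positive and $L$ are negative. The divided difference $\sum_i\beta_ig(a_i)$ equals $g^{(2L-1)}(\zeta)/(2L-1)!$ for some $\zeta\in[a_1,a_{2L}]$. It vanishes for polynomials of degree at most $2L-2$, and it is nonzero for $g(a)=a^{-m}$.

Let class $i$ have mass $|\beta_i|a_i^{-m}$ and standard normal $\theta$. Independently across contexts, let its members have $c_k=\{0,1\}$ with probability $a_i$, and $c_k=\{0\}$ otherwise. Form $h^+$ from the classes with $\beta_i>0$, and $h^-$ from the others. The mass of those attentive in exactly the contexts $J$ differs between $h^+$ and $h^-$ by
\[
\eta_J=\sum_i\beta_i\,a_i^{|J|-m}(1-a_i)^{K-|J|}.
\]
For $|J|\geq m$ this is zero, since the polynomial has degree $K-m\leq2L-2$. For $|J|\leq d$, these decision makers behave exactly like type-$0$ decision makers with index $J$ and the same consideration set. Assigning the latter the constant density $\eta_J$ gives the required $\eta$.

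Here $M$ is constant, and we take $\epsilon$ constant. Both models satisfy Assumption \ref{a:class}, and their stable shares differ by $\epsilon\sum_i\beta_ia_i^{-m}\neq0$. When $L=1$ and $K=m$, they also satisfy Assumption \ref{a:order} with $r=0$, and hence with every $r$.

\subsection{Low-Order Endogeneity}

It remains to treat $m<K\leq m+r$. Decreasing $r$ strengthens Assumption \ref{a:order}, so we may take $r=K-m\geq1$. Write $z_k=x_k-w_k(\theta)$, and define
\[
b(x)=\prod_{2\leq j<k\leq K}(x_k-x_j)\quad\text{if }d=1,\qquad\quad b(x)=\prod_{k=2}^{r+1}u(x_k)\quad\text{if }d\geq2,
\]
where $u\not\equiv0$ is smooth and supported in $[2,3]$. In both cases $b$ has order $r$. It is also a finite sum of terms, each an admissible function times a product of $r$ distinct $z_k$ with $k\geq2$. For $d=1$, both facts hold because $b(x)=b(z)$ and every monomial of a Vandermonde determinant in $r+1$ variables contains exactly $r$ of them. For $d\geq2$, the function $u(x_k)/z_k$, set to zero where $u(x_k)=0$, is admissible because $z_k>2-\pi/2$ on the support of $u$.

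Let $h^\pm$ have full consideration, and let $\theta$ be normal with identity covariance and mean $(x_1\pm b(x),0,\dots,0)$. Call these densities $f^\pm$. Up to a term free of prices, their log odds between $\theta$ and $\theta'$ equal $(\theta_1-\theta_1')(x_1\pm b(x))$, which has order $r$. Relative to the standard normal law, $f^+-f^-$ has density
\[
-2\sinh\big(b(x)z_1\big)\,\exp\Big(\theta_1x_1-\frac{x_1^2+b(x)^2}{2}\Big).
\]
Since $\sinh v=v\int_0^1\cosh(sv)\,ds$ and $K-r-1=d$, this density has the form
\begin{equation}\label{eq:ideal}
\sum_{|J|=d}g_J(\theta,x)\prod_{k\notin J}z_k
\end{equation}
with admissible $g_J$.

Each factor $z_k$ allows us to replace the reservation price in context $k$ by a randomly perturbed one. Let $\chi$ be smooth, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. Put $\Gamma(z)=\int_0^\infty\chi(\xi-z)\,d\xi$, and define the signed weights
\[
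\omega_k(\{0,1\})=e^{\xi_k}\chi(\xi_k-z_k),\qquad\omega_k(\{0\})=z_k-\Gamma(z_k),\qquad\omega_k(\{1\})=0.
\]
They are admissible, because the first vanishes unless $\xi_k\leq z_k+1$, and $\Gamma'(z)=\chi(-z)$. An attentive decision maker with reservation price $w_k(\theta)+\xi_k$ chooses $Y_k=1$ exactly when $\xi_k\leq z_k$. After summing over $c_k$ and integrating over the exponential $\xi_k$, the weights put mass $z_k\I\{z_k\geq0\}$ on $Y_k=1$. Their total mass is $z_k$, so they put mass $z_k\I\{z_k<0\}$ on $Y_k=0$. These are $z_k$ times the choice indicators of an attentive stable decision maker with parameter $\theta$.

The $\xi_k$ are independent, so the admissible type-$0$ density
\[
\eta=\I\{|J|=d\}\;g_J(\theta,x)\prod_{k\notin J}\omega_k(c_k)\prod_{k\in J}\I\{c_k=\{0,1\}\}
\]
has the same choice masses as \eqref{eq:ideal}, as required.

To choose $\epsilon$, note that $M$ is continuous on $\R^K$. Take a smooth $\rho\geq0$ on $\R$ with $\rho(v)>\max_{\|x\|_\infty\leq|v|}\log M(x)$, and set
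\[
\epsilon(x)=\Big(1+\exp\sum_k\rho(x_k)\Big)^{-1}.
\]
Then $\epsilon M<1$. In both models $\pi_1=\epsilon$, so $\log(\pi_1/\pi_0)=-\sum_k\rho(x_k)$ has order $r$. Parts (iii) and (iv) of Assumption \ref{a:order} hold because there is one stable type and it is fully attentive.

Finally, the function $\epsilon(x)\int_{\theta_1\leq0}(f^+-f^-)(\theta|x)\,d\theta$ is bounded, continuous, and nonzero wherever $b(x)\neq0$. Choose a positive continuous price density $p$ against which it has a nonzero integral. The two models then have different distributions $F_1$. This completes the proof of the last theorem.

\begin{thm}\label{thm:sharp}
Let $m\geq2$, $r\geq0$ and $L\geq1$.
\begin{itemize}
\item[(i)] If $m\leq K\leq m+r$, there are two observationally equivalent models, with the same single stable family, that satisfy Assumptions \ref{a:smooth}, \ref{a:sep} and \ref{a:order} and have different $(\alpha_1,F_1)$. If $K>m$, they can be chosen so that all stable decision makers are fully attentive and $F_1$ differs.
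\item[(ii)] If $m\leq K\leq m+2L-2$, there are two observationally equivalent models, with the same single stable family, that satisfy Assumptions \ref{a:smooth}, \ref{a:sep} and \ref{a:class} and have different $\alpha_1$. \qed
\end{itemize}
\end{thm}

Taking $r$ or $L$ large shows that Assumptions \ref{a:smooth} and \ref{a:sep} alone do not guarantee identification of $(\alpha_1,F_1)$ for any number of contexts. Some restriction on endogeneity is therefore needed to pass from Theorem \ref{thm:local} to the whole population.

\section{Conclusion}\label{sec:end}

The kink that \citet{CMM} use to separate stable from context-dependent preferences also separates price responses from smooth selection on prices. Under Assumptions \ref{a:smooth} and \ref{a:sep}, we found the exact number of contexts that guarantees identification of the type shares and stable preferences without instruments. It is $m+r+1$ under Assumption \ref{a:order}, and $m+2L-1$ under Assumption \ref{a:class}. These are worst-case numbers, and particular utility families or further restrictions may need fewer. The analysis requires continuous price variation and does not cover larger menus or consideration sets that are not products. We have not studied estimation, which involves derivatives of choice probabilities and can be expected to require large samples.

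\end{document}
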